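# Single Shuffling Needs Oscillating Step Sizes on Ill-Conditioned Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to run SGD on a sum of $n$ functions is to shuffle them once and reuse that order for $k$ epochs. The known lower bounds for this method assume a constant step size. Beyond special quadratics, they are matched by upper bounds only when $k$ exceeds the condition number $\kappa$. We determine, up to log factors, the best worst-case error over all stable per-epoch step size schedules and all averaging schemes, for general smooth and strongly convex components in any dimension. It is the error of with-replacement SGD multiplied by $\min\{\kappa/k,\,1+\kappa/n\}$. In particular, when $\kappa\gg n+k$, no schedule and no fixed order can substitute for reshuffling. The optimal rate is attained by a step size that repeatedly falls and rises. We prove that this is necessary: in a polynomial range of parameters, every non-increasing schedule loses a further factor of $\sqrt{\kappa/n}$.

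## 1 Introduction

This paper concerns the minimization of a finite sum
$$F(\mathbf x)=\frac1n\sum_{i=0}^{n-1}f_i(\mathbf x)$$
by stochastic gradient descent (SGD). Each step follows the gradient of one component, and the variants differ in how that component is picked. With-replacement SGD picks it independently each time. *Random reshuffling* makes $k$ passes (epochs) over the components, each in a fresh random order. *Single shuffling* draws one random order and keeps it.

Suppose the components are $\lambda$-strongly convex and $L$-smooth, with gradients of norm at most $G$ at the optimum, and let $\kappa=L/\lambda$. Once $nk$ exceeds $\kappa$ by a log factor, with-replacement SGD has error $\tilde O(G^2/(\lambda nk))$ (e.g., Stich, 2019). We therefore write errors as $\frac{G^2}{\lambda nk}\cdot\Psi$, so that $\Psi$ measures what is gained or lost by shuffling.

Safran and Shamir (2021) showed that single shuffling with a constant step size has $\Psi=\tilde\Theta(\min\{1,\kappa/k\})$ on commuting quadratics of fixed dimension. They asked for the precise dependence on $\kappa$ for general smooth and strongly convex functions. They also conjectured that varying the step size or averaging the iterates cannot beat their lower bounds, partly because a well-chosen constant step usually does as well as any schedule.

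For random reshuffling, Liu (2026) recently obtained $\Psi=\tilde O(\min\{1,\kappa/k\})$ for general smooth convex components, using restarts. That analysis uses the independence of each new order from the current iterate. Single shuffling has no such independence, and for $k<\kappa$ its known upper and lower bounds are far apart (Table 1).

**Table 1.** Bounds on $\Psi$ for single shuffling, ignoring constants and log factors.

| Paper | Bound | Step sizes | Restrictions |
|---|---|---|---|
| Mishchenko et al. (2020) | $\le\kappa^2/k$ | constant | |
| Liu and Zhou (2024) | $\le\kappa/k$ | at most order $1/(nL)$ | $k\gtrsim\kappa$ |
| Safran and Shamir (2021) | $=\min\{1,\kappa/k\}$ | constant | commuting quadratics, fixed dimension |
| Theorems 1 and 3 | $=\min\{\kappa/k,\,1+\kappa/n\}$ | best schedule | |
| Theorem 2 | $\ge(\kappa/n)^{3/2}$ | non-increasing | $1\lesssim(\kappa/n)^{3/2}\le k\lesssim n^{3/2}/\sqrt\kappa$ |

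We address both questions for single shuffling. Our contributions are the following.

- We construct one problem on which every fixed order, every schedule and every average of the iterates has error
$$\Omega\left(\frac{G^2}{\lambda nk}\cdot\min\left\{\frac\kappa k,\ 1+\frac\kappa n\right\}\right)$$
(Theorem 1). Thus the single shuffling bound of Safran and Shamir survives schedules and averaging on the smooth strongly convex class. For $\kappa\gg n+k$ the new bound is larger, and separates single shuffling from the other two sampling schemes.
- We prove a matching upper bound, with no dependence on the dimension (Theorem 3). The schedule halves the step size in each of about $\log_2n$ epochs, doubles it back, and repeats. In squared distance to the optimum, it matches with-replacement SGD up to log factors even when $\kappa\gg n+k$.
- We show that non-increasing schedules, including constant ones, can be worse than this by a polynomial factor (Theorem 2).

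Throughout, a schedule assigns each epoch one step size in the stable range $[0,2/L]$. Section 5 discusses what lies outside this model.

### Related Work

Rates for shuffling methods on strongly convex problems were developed by Gürbüzbalaban et al. (2021), HaoChen and Sra (2019), Nagaraj et al. (2019), Ahn et al. (2020), Mishchenko et al. (2020) and Liu and Zhou (2024). Liu (2026) and Chen and Zhang (2026) analyze random reshuffling with steps far above $1/(nL)$.

Lower bounds were proved by Safran and Shamir (2020, 2021), Rajput et al. (2020) and Cha et al. (2023), the last of which also treats weighted averages and arbitrary orders. All of them take a constant step size; see the survey of Emmanouilidis (2026). Kim et al. (2025) show that a *worst-case* order is slow when $k<\kappa$. Our lower bounds hold for all orders at once, and hence for a random one. Yun et al. (2021) and Peng (2026) compare the sampling schemes through matrix inequalities on individual instances, rather than through worst-case rates.

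Cyclical step sizes were proposed on empirical grounds by Smith (2017). Non-monotone schedules are also known to accelerate deterministic gradient descent (Altschuler and Parrilo, 2025), through occasional steps above $2/L$. Our steps all lie below $1/L$.

## 2 Preliminaries

**Notation and terminology.** We write $\|\cdot\|$ for the Euclidean norm (the Frobenius norm for matrices), $\mathbf e_j$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector. The minimizer of $F$ is $\mathbf x^*$, and $F^*=F(\mathbf x^*)$. The letters $c,C$ denote positive universal constants, which $\lesssim$ and $\gtrsim$ hide. The notation $\tilde O$ also hides a power of $\log(nk)$.

**Assumption 1.** We have $n\ge2$, and each $f_i:\mathbb R^d\to\mathbb R$ is $\lambda$-strongly convex and $L$-smooth. Moreover, $\|\nabla f_i(\mathbf x^*)\|\le G$ for all $i$, and $\|\nabla F(\mathbf x_0)\|\le G$.

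**SGD.** Let $\sigma$ be a permutation of $\{0,\dots,n-1\}$, and write $\sigma(t)$ for $\sigma(t\bmod n)$. The iterates are
$$\mathbf x_{t+1}=\mathbf x_t-\eta_t\nabla f_{\sigma(t)}(\mathbf x_t),\qquad t=0,\dots,nk-1 .$$
Step $t$ belongs to epoch $\lfloor t/n\rfloor$ and has *position* $t\bmod n$. A *schedule* is a sequence $\eta_t\in[0,2/L]$ that is constant within each epoch. An *output* $\hat{\mathbf x}$ is any convex combination of $\mathbf x_0,\dots,\mathbf x_{nk}$. In single shuffling, $\sigma$ is uniformly random.

## 3 Lower Bounds

We begin with the bound that applies to all schedules.

**Theorem 1 (Lower Bound for All Schedules).** Let $n\ge2$, $k\ge1$, $G,\lambda>0$ and $C\le\kappa\le nk$. There is a problem satisfying Assumption 1 such that for every permutation, every schedule and every output,
$$F(\hat{\mathbf x})-F^*\ge c\,\frac{G^2}{\lambda nk}\min\left\{\frac\kappa k,\ 1+\frac\kappa n\right\},\qquad \|\hat{\mathbf x}-\mathbf x^*\|^2\ge c\,\frac{G^2}{\lambda^2nk}\min\left\{\frac\kappa k,\ 1\right\}.$$

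The problem is a sum of blocks in disjoint variables. In each block, $\mathbf x$ denotes all of its variables. Let $H=L/20$, $H_1=\min\{H,\lambda k\}$ and $\gamma=\sqrt{\lambda/H_1}$. The first block has variables $\mathbf y\in\mathbb R^n$ and $s\in\mathbb R$, and uses the cone $\mathcal C=\{\|\mathbf y\|\le\gamma s\}$:
$$f_j(\mathbf x)=\frac{H_1(1+\gamma^2)}2\operatorname{dist}^2(\mathbf x,\mathcal C)+\frac\lambda2\|\mathbf x\|^2-G\left(\mathbf e_j-\tfrac1n\mathbf 1\right)^{\!\top}\mathbf y. \tag{1}$$
It turns the fluctuations of $\mathbf y$ into a drift of $s$, which a late decrease of the step size cannot undo. Obtaining drift from a non-quadratic function is an idea of Rajput et al. (2020).

The second block is quadratic, with $\mathbf y\in\mathbb R^n$, $Z\in\mathbb R^{n\times n}$ and a parameter $\beta\le1$:
$$f_j(\mathbf x)=\frac H2\|\mathbf y-\beta Z\mathbf e_j\|^2+\frac\lambda2\|\mathbf x\|^2-Gy_j. \tag{2}$$
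Here SGD acts as a transport process. Component $i$ injects mass into $y_i$, which carries it along row $i$ of $Z$. At the optimum, this mass is spread evenly over the row.

Mass is picked up with probability proportional to $\eta_t$, and is then carried a distance proportional to $1/\eta_t$. Its mean speed along a fixed order therefore does not depend on the step size, and $k$ epochs are too few to spread it.

Our second bound shows that the usual schedules do worse.

**Theorem 2 (Lower Bound for Non-Increasing Schedules).** Let $G,\lambda>0$, $\kappa\ge Cn$ and $(\kappa/n)^{3/2}\le k\le c\,n^{3/2}/\sqrt\kappa$. There is a quadratic problem satisfying Assumption 1 such that for every permutation, every non-increasing schedule and every output,
$$F(\hat{\mathbf x})-F^*\ge c\,\frac{G^2}{\lambda nk}\left(\frac\kappa n\right)^{3/2}.$$

This problem has variables $\mathbf y,\mathbf y',\mathbf y''\in\mathbb R^n$ and $Z,U\in\mathbb R^{n\times n}$. With $\alpha=(n/\kappa)^{1/4}$, it is
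$$f_j(\mathbf x)=\frac H2\Big(\|\alpha\mathbf y-Z\mathbf e_j\|^2+\|\alpha\mathbf y'-Z^\top\mathbf e_j\|^2+\|\mathbf y''-U\mathbf e_j\|^2\Big)+\frac\lambda2\|Z-U\|^2+\frac\lambda2\|\mathbf x\|^2-Gy_j. \tag{3}$$
Mass now moves along both the rows and the columns of $Z$, at nearly equal mean speeds. Its distance from the diagonal is then governed by the variance of the motion, which scales as $1/\eta_t$. While the steps are large, the mass stays near the diagonal and leaks into $U$, where transport is slow. Small steps would have dispersed it, but a non-increasing schedule takes them too late.

The proofs appear in Appendices A.1 and A.2.

**Remark 1 (Adaptive Choices).** Each problem is fixed before the order, the schedule and the averaging weights are chosen. The bounds therefore hold when these choices are randomized, adaptive, or made in hindsight.

## 4 Matching Upper Bounds

Let $j_0=\lceil\log_2n\rceil$ and $J=2j_0+1$. In epoch $e$ we use the step size
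$$\eta\cdot2^{-\operatorname{dist}(e,\,J\mathbb Z)},\qquad\text{where}\quad\eta=\frac{2J\log(nk)}{\lambda nk}. \tag{4}$$
Call an epoch a *peak* if its index is a multiple of $J$. Let $\hat{\mathbf x}$ be the average of $\mathbf x_t$ over the $n$ steps $t$ of the last peak.

**Theorem 3 (Single Shuffling Upper Bound).** Suppose Assumption 1 holds, $k>J$ and $nk\ge C\kappa\log^8(nk)$. Then single shuffling with schedule (4) satisfies
$$\mathbb E\,F(\hat{\mathbf x})-F^*\le\tilde O\left(\frac{G^2}{\lambda nk}\min\left\{\frac\kappa k,\ 1+\frac\kappa n\right\}\right),\qquad \mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2\le\tilde O\left(\frac{G^2}{\lambda^2nk}\min\left\{\frac\kappa k,\ 1\right\}\right).$$

The proof, in Appendix A.3, studies the periodic orbit to which the iterates converge. The main task is to show that this orbit moves like a random walk, by about $\eta G\sqrt a$ in $a$ steps, although it may depend strongly on the order.

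We first prove this for the *difference* between the trajectories of two consecutive epochs. The dependence on the order enters both trajectories through the same term, which cancels. This requires their step sizes to be comparable. We then sum the differences along the schedule, down to an epoch whose steps are so small that the orbit hardly moves.

Several tools come from earlier work. Comparing runs that differ by a swap follows Hardt et al. (2016), Nagaraj et al. (2019) and Sherman et al. (2021). Bounding a covariance through two swaps parallels the second-moment arguments of Bousquet and Elisseeff (2002). Our dyadic summation is of Rademacher–Menshov type, and Eq. (12) uses the shifted reference points of Mishchenko et al. (2020).

**Remark 2 (Three Different Rates).** Take $\kappa=n^{4/3}$ and $k=\lceil\sqrt n\rceil$, with $n$ large. Up to log factors, with-replacement SGD and random reshuffling achieve $\Psi=1$. The best schedule for single shuffling has $\Psi=n^{1/3}$, and every non-increasing schedule has $\Psi\gtrsim n^{1/2}$.

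## 5 Discussion

With-replacement SGD and random reshuffling reach the rate $G^2/(\lambda nk)$ once the *product* $nk$ exceeds the condition number. We showed that, up to log factors, single shuffling reaches it exactly when the *sum* $n+k$ does. Between these thresholds its optimal loss is $\kappa/(n+k)$, and attaining this can require step sizes that increase as well as decrease.

Some questions remain. Our lower bounds do not cover steps that vary within an epoch or exceed $2/L$. They use dimension of order $n^2$, and the term $\min\{1,\kappa/k\}$ comes from a non-quadratic block, so better rates may hold in low dimension or for quadratics. Our upper bound needs each component to be strongly convex, as in $\ell_2$-regularized learning, and we do not know the optimal rate when only $F$ is. Finally, its log factors are large and have not been optimized.

## A Proofs

### A.1 Proof of Theorem 1

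**Conventions.** These also apply in A.2. Blocks (1)–(3) are initialized at zero. SGD acts on each block separately, and the errors of the blocks add. We verify the gradient bounds of Assumption 1 up to a universal constant, which is removed by rescaling $G$.

Since $\kappa\ge C$, we have $\lambda\le H$ and $\eta_t\lambda\le\eta_tH\le1/10$. Half the squared distance to a closed convex set is convex and $1$-smooth. Hence all our components are $\lambda$-strongly convex, with smoothness at most $6H+3\lambda\le L$. Relabeling the components together with the coordinates leaves each block unchanged, so we may assume that $\sigma$ is the identity.

Define the *duration* of a set $S$ of steps as $\lambda\sum_{t\in S}\eta_t$. Over any set of duration at most $10$, the product of the factors $1-2\eta_t\lambda$ is at least $\exp(-40)$. Call an epoch *large* if its step size is at least $\bar\eta=1/(\lambda nk)$. The other epochs have total duration at most $1$.

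Call a time $t$ *late* if $[0,t)$ has duration at least $9$. In that case, let $I_t$ be the shortest suffix of $[0,t)$ with duration at least $9$. Its duration is at most $10$.

Following Safran and Shamir (2021), we include a scalar block in which every component is $\frac\lambda2x^2$, initialized at $G/\lambda$. This coordinate is always positive, and is $\gtrsim G/\lambda$ at times that are not late. If those times carry half the weight of the output, the error is $\gtrsim G^2/\lambda$ and the squared distance is $\gtrsim G^2/\lambda^2$. This implies both theorems. We therefore assume that **late times carry at least half the weight**.

**Step 1: the cone.** The minimizer of block (1) is zero, and the component gradients there have norm at most $G$. For $s\ge0$, the first term of (1) has the value and gradient of $\frac{H_1}2(\|\mathbf y\|-\gamma s)_+^2$. Hence $s_t\ge0$ throughout, and for some scalars $a_t\in[0,2H_1]$,
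$$\mathbf y_{t+1}=(1-\eta_ta_t)\mathbf y_t+\eta_tG\left(\mathbf e_{\sigma(t)}-\tfrac1n\mathbf 1\right),\qquad s_{t+1}\ge(1-2\eta_t\lambda)s_t+\frac{\eta_t\lambda}\gamma\|\mathbf y_t\|. \tag{5}$$

Consider a large epoch with step size $\eta$, and let $r=\lfloor\min\{n/2,\,1/(4\eta H_1)\}\rfloor\ge1$. Any product of at most $r$ factors $1-\eta a_t$ lies in $[1/2,1]$. So if $t$ and $t+r$ are in this epoch,
$$\mathbf y_{t+r}=\omega\,\mathbf y_t+\eta G\sum_{i<r}\omega_i\left(\mathbf e_{\sigma(t+i)}-\tfrac1n\mathbf 1\right),\qquad\omega,\omega_i\in[1/2,1].$$
The sum has squared norm $\sum\omega_i^2-\frac1n(\sum\omega_i)^2\ge(1-\frac rn)\sum\omega_i^2\ge r/8$. Also $\eta^2r\gtrsim\min\{\eta^2n,\eta/H_1\}\ge\bar\eta^2n$, because $H_1\le\lambda k$. Therefore
$$\|\mathbf y_t\|+\|\mathbf y_{t+r}\|\gtrsim\bar\eta G\sqrt n .$$
It follows that $\|\mathbf y_t\|$ has average $\gtrsim\bar\eta G\sqrt n$ on every interval of at least $2r$ steps within the epoch.

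Now let $t$ be late, and intersect $I_t$ with the large epochs. Since $n\ge2r$, at most two of these intersections are shorter than their respective $2r$. Each of those has duration at most $2r\eta\lambda\le1/2$. The remaining ones have total duration at least $7$, so unrolling (5) over $I_t$ gives $s_t\gtrsim\bar\eta G\sqrt n/\gamma$. As $s$ is nonnegative at all times,
$$\hat s^2\gtrsim\frac{\bar\eta^2G^2nH_1}\lambda\gtrsim\frac{G^2}{\lambda^2nk}\min\left\{\frac\kappa k,1\right\}.$$
This proves the distance bound. By strong convexity, it also gives $\Psi\gtrsim\min\{\kappa/k,1\}$.

Next, note that
$$\min\left\{\frac\kappa k,\ 1+\frac\kappa n\right\}\le\min\left\{\frac\kappa k,1\right\}+\frac\kappa{\max\{n,k\}}.$$
It remains to prove $\Psi\gtrsim\kappa/\max\{n,k\}$. Step 1 already gives this unless $\kappa>C_1\max\{n,k\}$, where $C_1$ is a large constant of our choice. We include block (2) only in that case. Then every epoch has duration at most $2n/\kappa\le1$, and $\kappa\le nk$ gives $\min\{n,k\}>C_1$. Set
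$$K=\lfloor c_1\min\{n,k\}\rfloor,\qquad\beta^2=\frac K{8k},$$
where $c_1\le1/8$ is a small constant fixed below, and $C_1$ is chosen large in terms of $c_1$.

**Step 2: the optimum of block (2).** Write $f_j=\Phi_j-Gy_j$, and let $\Phi$ be the average of the quadratic forms $\Phi_j$. The function $F$ is invariant under permuting the rows of $Z$ together with $\mathbf y$, and under permuting the columns of $Z$. So at the optimum all entries of $\mathbf y$ equal some $y^*$, and all entries of $Z$ equal some $z^*$. In particular $\Phi_j(\mathbf x^*)=\Phi(\mathbf x^*)$ for all $j$. By optimality,
$$\frac{Gy^*}2=\Phi(\mathbf x^*)\ge\frac{nH}2(y^*-\beta z^*)^2+\frac{\lambda n^2}2(z^*)^2\ge\frac{(y^*)^2}4\min\left\{nH,\frac{\lambda n^2}{\beta^2}\right\}\ge\frac L4(y^*)^2. \tag{6}$$
The last step uses $n\ge20$, $\beta^2\le n/k$ and $\kappa\le nk$. Hence $y^*\le2G/L$ and
$$\|\nabla\Phi_j(\mathbf x^*)\|^2\le2L\Phi_j(\mathbf x^*)\le2G^2 .$$
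Thus $\|\nabla f_j(\mathbf x^*)\|\le3G$. Also $\|\nabla F(0)\|=G/\sqrt n$.

**Step 3: transport.** Call $y_i$ and $Z_{ij}/\beta$ the *masses* of these variables. Differentiating (2) shows that a step $t$ with position $j$ does the following, simultaneously.

- Every variable loses a fraction $\eta_t\lambda$ of its mass.
- For every $i$, a fraction $\eta_tH$ of the mass of $y_i$ moves to $Z_{ij}$.
- For every $i$, a fraction $\eta_tH\beta^2$ of the mass of $Z_{ij}$ moves to $y_i$.
- Mass $\eta_tG$ is added to $y_j$.

So the masses are nonnegative and total at most $G/\lambda$. They equal the expected masses of a particle system. In it, a particle of weight $\eta_tG$ is born at step $t$, and then dies or moves with the probabilities above. A particle *rests* when it is in $Z$, and *flies* when it is in $\mathbf y$. The probability of dying does not depend on the state. Conditioning on survival therefore just divides the probabilities of the moves by $1-\eta_t\lambda$.

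Fix a late time $t$. Call a position $i$ *good* if $i<n/2$ and $(t\bmod n)\notin[i,i+n/8]$. At least $n/4$ positions are good. The large epochs entirely contained in $I_t$ have total duration at least $9-1-2=6$. Hence the particles born at good positions of these epochs have total weight $\gtrsim G/\lambda$. Each survives until $t$ with probability at least $\exp(-40)$.

Consider one such particle, born at position $i$ and conditioned to survive. Couple it with an auxiliary particle for which each epoch sweeps through all nonnegative integers, rather than stopping at $n-1$. The two agree as long as the auxiliary particle's indices stay below $n$.

The flights of the auxiliary particle have geometric lengths. The first has mean at most $1/(\bar\eta H)=20nk/\kappa\le K/8$. Each later epoch has at most one flight. Its expected displacement is at most the ratio of the takeoff and landing probabilities, which is $\beta^2$. The expected total displacement is thus at most $K/8+\beta^2k=K/4$.

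By Markov's inequality, with probability at least $3/4$ the column index stays in $[i,i+K)$. On this event the particle rests at time $t$, because $i$ is good and $K\le n/8$. We have proved the following, with a universal $c_0>0$ that does not depend on $c_1$:

> $(\star)$ At every late time, the matrix entries $(i,j)$ with $|i-j|<K$ carry total mass at least $c_0G/\lambda$.

**Step 4: from $(\star)$ to the error.** Choose $c_1\le c_0/8$, so that $K\le c_0n/8$. Let $Q$ be the indicator matrix of the band $|i-j|<K$, with the mean of each row subtracted from that row. Then $Q\mathbf 1=0$ and $\|Q\|^2\le2nK$.

Let $\hat m$ be the matrix of masses of the output. Each subtracted mean is at most $2K/n$, so
$$\sum_{i,j}Q_{ij}\hat m_{ij}\ge\left(\frac{c_0}2-\frac{2K}n\right)\frac G\lambda\ge\frac{c_0G}{4\lambda}.$$
By Cauchy–Schwarz,
$$\|\hat m-\mathbf a\mathbf 1^\top\|^2\gtrsim\frac{G^2}{\lambda^2nK}\qquad\text{for every }\mathbf a\in\mathbb R^n. \tag{7}$$
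The error of the block is $\Phi(\hat{\mathbf x}-\mathbf x^*)$. Its first term equals $\frac{H\beta^4}{2n}\|\hat m-\mathbf a\mathbf 1^\top\|^2$ for some $\mathbf a$, because $Z$ is constant at the optimum. Hence
$$F(\hat{\mathbf x})-F^*\gtrsim\frac{LG^2K}{\lambda^2n^2k^2}\gtrsim\frac{G^2}{\lambda nk}\cdot\frac\kappa{\max\{n,k\}}.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

Use block (3) and the scalar block, and let $q=\kappa/n$. Then $\alpha^2=q^{-1/2}$ and $q^{3/2}\le k\le cn/\sqrt q$. Every epoch has duration at most $1$.

As in Step 2, symmetry makes each of the five groups of variables constant at the optimum. Eq. (6) becomes
$$\frac{Gy^*}2\ge\frac{nH}2(\alpha y^*-z^*)^2+\frac{\lambda n^2}2(z^*)^2\ge\frac{\alpha^2\lambda n^2}4(y^*)^2\ge\frac L4(y^*)^2,$$
using $H\ge\lambda n$ and $q^{3/2}\le n$. The gradient bounds follow as before.

**The particles.** Define the masses to be $\mathbf y,\mathbf y',\alpha\mathbf y'',\alpha Z$ and $\alpha U$. Births and deaths are as in Step 3. At a step $t$ with position $j$, the moves are as follows, for every $i$:

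| Move | Probability |
|---|---|
| $Z_{ij}\to y_i$ and $Z_{ji}\to y'_i$ | $\eta_tH$ each |
| $y_i\to Z_{ij}$ and $y'_i\to Z_{ji}$ | $\eta_tH\alpha^2$ each |
| $U_{ij}\to y''_i$ and $y''_i\to U_{ij}$ | $\eta_tH$ each |
| any entry of $Z$ to the same entry of $U$, and back | $\eta_t\lambda$ each |

We implement the last row by an *alarm*, which rings with probability $\eta_t\lambda$ whatever the state. It switches a resting particle between $Z$ and $U$, and leaves a flying particle where it is. Death, the alarm and the other moves are mutually exclusive within a step. Conditioned on there being no death or alarm at step $t$, the other probabilities are divided by $1-2\eta_t\lambda$.

Fix a late time $t$. The large epochs contained in $I_t$ have duration at least $6$. **Since the schedule is non-increasing, they are consecutive.** Split them into an initial group of duration between $2$ and $3$, and a final group of duration at least $3$.

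The particles born at good positions of the initial group have total weight $\gtrsim G/\lambda$. Fix one, born at position $i$. Consider the event that it survives until $t$ and has exactly one alarm, at a position at least $5n/8$ in the final group. The admissible alarm steps have duration at least $3/4$, so this event has probability at least $\frac34\exp(-40)$. Condition on it and on the time of the alarm.

Let the auxiliary particle sweep through all nonnegative integers, as before. It stays in $Z$ through the epoch of the alarm, and is in $U$ afterwards. If both of its indices stay below $i+n/8$, then it agrees with the true particle, which rests both at the alarm and at time $t$.

**Displacement.** Consider an epoch $e$ spent in $Z$, after the epoch of birth. Let $a_e=\eta H/(1-2\eta\lambda)$, where $\eta$ is its step size. All these epochs are large and lie in $I_t$, so
$$a_e\ge\bar\eta H=\frac q{20k},\qquad\sum_ea_e\le\frac{20H}{\lambda n}=q.$$

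Each of the two indices flies at most once in the epoch. If they are equal, each takes off with probability $a_e$. Otherwise the smaller takes off with probability $a_e$. The larger can be blocked only by a flight of the smaller, so it takes off with probability between $a_e(1-a_e)$ and $a_e$.

Flight lengths are geometric with parameter $a_e\alpha^2$. Let $X_e$ be the change in the column index minus the change in the row index during the epoch. Given the past,
$$|\mathbb E X_e|\le\frac{a_e}{\alpha^2},\qquad\mathbb E X_e^2\le\frac4{a_e\alpha^4}\le80k .$$
Splitting $\sum_eX_e$ into its conditional means and a martingale gives
$$\mathbb E\Big|\sum_eX_e\Big|\le q^{3/2}+\sqrt{80}\,k\le10k .$$

The flight at birth has mean at most $1/(\bar\eta H\alpha^2)=20k/\sqrt q\le k$. Each epoch in $U$ adds an expected displacement of at most $1$. By Markov's inequality, with probability at least $3/4$ the two indices differ by less than $K=48k$ throughout the stay in $U$.

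The expected total displacement of the two indices is at most $2k+2k/\alpha^2\le4k\sqrt q\le4cn$. For small $c$, it is less than $n/8$ with probability at least $3/4$.

Both events hold with probability at least $1/2$. This proves $(\star)$ for the matrix $U$, with a universal $c_0$. For small $c$ we also have $K\le c_0n/8$, so (7) holds for $\hat m=\alpha\hat U$. The term of (3) containing $\mathbf y''$ then gives
$$F(\hat{\mathbf x})-F^*\gtrsim\frac H{n\alpha^2}\cdot\frac{G^2}{\lambda^2nk}\gtrsim\frac{G^2}{\lambda nk}\,q^{3/2}.\qquad\blacksquare$$

### A.3 Proof of Theorem 3

**Normalization.** Translate so that $\mathbf x^*=0$, and replace $f_i(\mathbf x)$ by $f_i(\eta G\mathbf x)/(\eta G^2)$. The components are now $\mu$-strongly convex and $\ell$-smooth, where $\mu=\eta\lambda$ and $\ell=\eta L$, and $\|\nabla f_i(0)\|\le1$. The step sizes become $\theta_t=\eta_t/\eta\le1$. By hypothesis $\ell\le c/J^6$, with $c$ as small as we wish.

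Extend the schedule periodically, with period $P=Jn$. We have
$$\sum_{e=0}^{J-1}\theta_{t+en}\le3,\qquad\theta_t\le4\theta_{t+a}\quad\text{for }|a|\le2n,$$
and the sum on the left does not depend on $t$.

Step $t$ is a $(1-\theta_t\mu)$-contraction, and maps the ball of radius $1/\mu$ around zero into itself. So for each $\sigma$ there is a unique $P$-periodic orbit $z_t(\sigma)$, and it lies in this ball. We analyze the orbit first and return to $\mathbf x_t$ at the end.

**Notation.** For vector-valued functions of $\sigma$, let $\langle X,Y\rangle=\mathbb E_\sigma[X^\top Y]$ and $|X|^2=\langle X,X\rangle$. Let $(\tau_{p,q}X)(\sigma)=X(\sigma\circ(p\ q))$, with indices taken modulo $n$ and $\tau_{p,p}=I$. These operators are self-adjoint and square to $I$. Those of disjoint pairs commute. We write $\operatorname{av}_t$ for the average over one period.

Let $h_i(\mathbf x)=f_i(\mathbf x)-f_i(0)-\nabla f_i(0)^\top\mathbf x$. Then $h_i\ge0$ and $F-F^*=\frac1n\sum_ih_i$. Define
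$$b_t=\nabla f_{\sigma(t)}(0),\qquad u_t=\nabla h_{\sigma(t)}(z_t),\qquad v_t=z_t-z_{t+1}=\theta_t(b_t+u_t),\qquad w_t=\langle u_t,z_t\rangle.$$
Convexity, co-coercivity and strong convexity give, respectively,
$$\mathbb E\,h_{\sigma(t)}(z_t)\le w_t,\qquad|u_t|^2\le\ell w_t,\qquad\mu|z_t|^2\le w_t. \tag{8}$$
Since $\sum_i\nabla f_i(0)=0$, we have $\langle b_p,b_q\rangle\le0$ for distinct positions $p,q$. Hence $|\sum_p\omega_pb_p|^2\le\sum_p\omega_p^2$ for all nonnegative weights $\omega_p$.

We will bound the quantities
$$W=\operatorname{av}_t\theta_tw_t,\qquad\nu^2=\operatorname{av}_t|v_t|^2\le2+2\ell W,\qquad A=\max_{1\le a\le P}\frac{\operatorname{av}_t|z_{t+a}-z_t|^2}a.$$
The dependence of the orbit on the order is measured by
$$\xi_t^a=(\tau_{t,t+a}-I)v_t,\qquad\rho(a)=\operatorname{av}_t\langle\xi^a_t,z_t\rangle.$$
Note that **$\rho(a)$ depends only on $a$ modulo $n$**.

Finally, for positions $p,q$ let $\delta_t^{p,q}=(I-\tau_{p,q})z_t$, and define
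$$\Gamma_{p,q}=\sum_{\substack{0\le t<P\\ t\not\equiv p,q\ (\mathrm{mod}\ n)}}\left(|\delta^{p,q}_t|^2-|\delta^{p,q}_{t+1}|^2\right),\qquad\Gamma(a)=\frac1n\sum_p\Gamma_{p,p+a},\qquad\Gamma=\max_a\Gamma(a).$$

**Step 1: the gradients at the optimum.** For any $a$, the sequence $\theta_{t-a}b_t$ sums to zero over a period, because all positions receive the same total weight. In a window of $m\le P$ steps each position receives weight at most $3$. So the sum over the window has squared norm at most $3m$. Lemma 1 in Appendix B gives
$$\big|\operatorname{av}_t\theta_{t-a}\langle b_t,z_t\rangle\big|\lesssim J\sqrt A. \tag{9}$$
Averaging $|z_t|^2-|z_{t+1}|^2=2\langle v_t,z_t\rangle-|v_t|^2$ over a period gives $W=\nu^2/2-\operatorname{av}_t\theta_t\langle b_t,z_t\rangle$. Since $\ell\le1/2$, this yields
$$W\lesssim1+J\sqrt A. \tag{10}$$

**Step 2: convexity across a swap.** Define
$$M=1+W+J\sqrt{A\,(J+J\ell W+\ell\Gamma)},\qquad\varphi(a)=\operatorname{av}_t\langle v_t,z_{t+a}\rangle.$$
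Fix $|a|\le2n$, and let $\sigma'=\sigma\circ(t\ \ t+a)$, so that $\sigma'(t+a)=\sigma(t)$. As $h_{\sigma(t)}$ is convex and nonnegative,
$$u_t(\sigma)^\top\big(z_{t+a}(\sigma')-z_t(\sigma)\big)\le h_{\sigma'(t+a)}\big(z_{t+a}(\sigma')\big).$$
The permutation $\sigma'$ is uniform, so (8) gives $\langle u_t,\tau_{t,t+a}z_{t+a}\rangle\le w_t+w_{t+a}$. Also $\langle b_t,\tau_{t,t+a}z_{t+a}\rangle=\langle b_{t+a},z_{t+a}\rangle$. Add these, multiply by $\theta_t$ and average. By (9),
$$\varphi(a)+\operatorname{av}_t\langle\xi_t^a,z_{t+a}\rangle=\operatorname{av}_t\langle v_t,\tau_{t,t+a}z_{t+a}\rangle\le5W+CJ\sqrt A .$$
By Lemma 1 and Lemma 2(ii), the second term on the left differs from $\rho(a)$ by at most $CM$. Hence
$$\varphi(a)+\rho(a)\le CM\qquad\text{for }|a|\le2n .$$

We now make this bound two-sided. Let $R(a)=\operatorname{av}_t\langle z_t,z_{t+a}\rangle$, which is even in $a$. Then $\varphi(a)=R(a)-R(a-1)$, and
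$$\varphi(a)+\varphi(-a)=2R(a)-R(a-1)-R(a+1)=\operatorname{av}_t\langle v_t,v_{t+a}\rangle\ge-\nu^2.$$
Together with Lemma 2(i), this gives
$$\big(\varphi(a)+\rho(a)\big)+\big(\varphi(-a)+\rho(-a)\big)\ge\frac{\Gamma(a)}{4J}-3\nu^2.$$
Both brackets are at most $CM$, while $\Gamma(a)\ge0$ and $\nu^2\lesssim M$. We conclude that
$$\Gamma\lesssim JM,\qquad|\varphi(a)+\rho(a)|\lesssim M\quad\text{for }|a|\le2n. \tag{11}$$

**Step 3: consecutive epochs.** Fix $1\le a\le n$, and let $Y_t=z_{t+a}-z_t$. The sequence $z_{t+n}-z_t$ has autocorrelation $2R(i)-R(i+n)-R(i-n)$ at lag $i$. Its increment over $a$ steps is $Y_{t+n}-Y_t$. Therefore
$$\operatorname{av}_t|Y_{t+n}-Y_t|^2=2\sum_{i=1}^a\big(\varphi(i+n)+\varphi(i-n)-2\varphi(i)\big)\lesssim aM.$$
The inequality follows from (11), since $\rho(i+n)+\rho(i-n)-2\rho(i)=0$.

**Step 4: descending the schedule.** Epochs $j_0$ and $j_0+1$ both have step size $2^{-j_0}\le1/n$. So for $t$ in epoch $j_0$, Eq. (8) gives
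$$|Y_t|^2\le2a+2a\sum_{s=t}^{t+a-1}\theta_s^2|u_s|^2\le2a+\frac{2a\ell}n\,PW\lesssim aJM.$$
Any other $t$ reaches epoch $j_0$, modulo $P$, after fewer than $J$ shifts by $n$. Thus for all $t$,
$$|Y_t|\le C\sqrt{aJM}+\sum_{e=0}^{J-1}|Y_{t+(e+1)n}-Y_{t+en}|.$$
By Minkowski's inequality and Step 3, $\operatorname{av}_t|Y_t|^2\lesssim aJ^2M$. An increment of length at most $P$ is a sum of at most $J$ increments of length at most $n$. Hence $A\lesssim J^3M$.

Substitute this bound, (10), (11) and $W\le M$ into the definition of $M$:
$$M\lesssim1+J\sqrt{J^3M\cdot J(1+\ell M)}\le1+J^3\sqrt M+J^3\sqrt\ell\,M.$$
Since $M$ is finite and $\ell\le c/J^6$, the last term can be absorbed on the left. We obtain $M\lesssim J^6$, and so
$$W\lesssim J^6,\qquad\nu^2\lesssim1,\qquad\Gamma\lesssim J^7,\qquad A\lesssim J^9.$$

We need one more bound on $W$. Let $r_0=0$ and $r_{t+1}=r_t-\theta_tb_t$. This sequence vanishes at the start of each epoch, and $|r_t|^2\le n$. The periodic sequence $z_t-r_t$ has increments $-\theta_tu_t$, so
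$$\operatorname{av}_t\theta_t\langle u_t,z_t-r_t\rangle=\tfrac12\operatorname{av}_t\theta_t^2|u_t|^2\le\ell W/2 .$$
Hence $W\le\ell W/2+\sqrt{\ell Wn}$, which gives
$$W\le4\ell n. \tag{12}$$

**Step 5: the error of the orbit.** Let $\hat z=\frac1n\sum_{t<n}z_t$ be the average of the orbit over a peak. By (8), $|\hat z|^2\le JW/\mu$. By convexity,
$$\varepsilon:=\mathbb E\,F(\hat z)-F^*\le\frac1{n^2}\sum_{t<n}\sum_{a<n}\mathbb E\,h_{\sigma(t+a)}(z_t).$$
A nonnegative $\ell$-smooth function $h$ has $\|\nabla h\|^2\le2\ell h$, and therefore satisfies
$$h(\mathbf x)\le2h(\mathbf x')+\ell\|\mathbf x-\mathbf x'\|^2. \tag{13}$$

We apply (13) in two ways. First take $\mathbf x'=z_{t+a}$. Here $\theta_{t+a}\ge1/2$, so by (8) and (12),
$$\varepsilon\le4JW+\ell JnA\lesssim J^{10}\ell n=\tilde O(\kappa/k).$$
This suffices when $k\ge n$.

If $k<n$, then $n>J\ge3$, and we also take $\mathbf x'=\tau_{t,t+a}z_t$. By the change of variables $\sigma\mapsto\sigma'$,
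$$\mathbb E\,h_{\sigma(t+a)}(\tau_{t,t+a}z_t)=\mathbb E\,h_{\sigma(t)}(z_t)\le w_t .$$
Lemma 2(iii) then gives
$$\varepsilon\lesssim JW+\ell\left(\frac\Gamma{\mu n}+J^2\nu^2\right)\lesssim J^7\left(1+\frac\kappa n\right).$$

Undoing the normalization multiplies errors by $\eta G^2$ and squared distances by $\eta^2G^2$. Since $\eta=\tilde O(1/(\lambda nk))$ and $W=\tilde O(\min\{1,\kappa/k\})$, both bounds of the theorem hold for $\hat z$.

**Step 6: the actual iterates.** In the original units, $\mathbf x_0$ and $z_0$ both have norm at most $G/\lambda$. The last peak is preceded by $\lfloor(k-1)/J\rfloor\ge k/(2J)$ other peaks. By contraction, for every $\sigma$,
$$\|\hat{\mathbf x}-\hat z\|\le\frac{2G}\lambda\exp\left(-\frac{\eta\lambda nk}{2J}\right)=\frac{2G}{\lambda nk}.$$
Applying (13) to $F-F^*$ gives
$$F(\hat{\mathbf x})-F^*\le2\big(F(\hat z)-F^*\big)+\frac{4G^2}{\lambda nk}\cdot\frac\kappa{nk}.$$
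Since $1/(nk)\le\kappa/(nk)\le\min\{1,\kappa/k\}$, both bounds pass from $\hat z$ to $\hat{\mathbf x}$. $\blacksquare$

## B Technical Lemmas

We keep the notation of Appendix A.3.

**Lemma 1.** Let $\xi_t$ be a $P$-periodic sequence with $\operatorname{av}_t|\sum_{i<m}\xi_{t+i}|^2\le Vm$ for all $1\le m\le P$. Let $g(a)=\operatorname{av}_t\langle\xi_t,z_{t+a}\rangle$. Then $|g(a)-g(a')|\le2J\sqrt{AV}$ for all $a,a'$. If $\xi_t$ sums to zero over a period, then also $|g(a)|\le2J\sqrt{AV}$.

*Proof.* Let
$$g_m(a)=\frac1m\sum_{i<m}g(a+i)=\operatorname{av}_t\Big\langle\frac1m\sum_{i<m}\xi_{t-i},\ z_{t+a}\Big\rangle.$$
By Cauchy–Schwarz, $|g_m(a+r)-g_m(a)|\le\sqrt{AVr/m}$ for $1\le m,r\le P$. Since $g_{2m}(a)$ is the mean of $g_m(a)$ and $g_m(a+m)$, it differs from $g_m(a)$ by at most $\frac12\sqrt{AV}$.

Choose $j$ with $2^j\le P<2^{j+1}$. Then $|g(a)-g_{2^j}(a)|\le\frac j2\sqrt{AV}$ for every $a$. By periodicity we may assume $0\le a'-a<P$, and then $|g_{2^j}(a')-g_{2^j}(a)|\le\sqrt{2AV}$. The first claim follows since $j+\sqrt2\le2J$. For the second, note that $g$ then has mean zero over a period. $\blacksquare$

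**Lemma 2.** For every integer $a$:

(i) $0\le\Gamma(a)\le4J\big(\rho(a)+\rho(-a)+2\nu^2\big)$.

(ii) $\operatorname{av}_t|\sum_{i<m}\xi^a_{t+i}|^2\le m\,(12J\nu^2+\ell\Gamma)$ for $1\le m\le P$.

Moreover:

(iii) If $n\ge3$, then $\frac1{n^2}\sum_{p,q}\max_t|\delta_t^{p,q}|^2\lesssim\frac\Gamma{\mu n}+J^2\nu^2$.

*Proof.* Congruences are modulo $n$, and sums over times run over one period. Claims (i) and (ii) are trivial for $a\equiv0$, so assume otherwise.

Fix $p\ne q$, and write $\tau=\tau_{p,q}$, $\delta_t=\delta_t^{p,q}$ and $\zeta_t=(I-\tau)v_t$. Then $\delta_{t+1}=\delta_t-\zeta_t$, so
$$|\delta_t|^2-|\delta_{t+1}|^2=2\langle\zeta_t,\delta_t\rangle-|\zeta_t|^2. \tag{14}$$
If $t\not\equiv p,q$, the two permutations use the same component at step $t$. Co-coercivity and strong convexity then give $|\zeta_t|^2\le\ell\langle\zeta_t,\delta_t\rangle$ and $\langle\zeta_t,\delta_t\rangle\ge\theta_t\mu|\delta_t|^2$. As $\ell\le1$, the quantity (14) is at least $\langle\zeta_t,\delta_t\rangle\ge0$. Summing over these steps,
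$$\sum_{t\not\equiv p,q}|(I-\tau_{p,q})v_t|^2\le\ell\,\Gamma_{p,q},\qquad\mu(n-2)\min_t|\delta_t|^2\le\Gamma_{p,q}. \tag{15}$$
The second inequality uses only the steps of the peak.

(i) Nonnegativity follows from (15). Eq. (14) sums to zero over a period, and $(I-\tau)^2=2(I-\tau)$. Hence
$$\Gamma_{p,q}=\sum_{t\equiv p\text{ or }q}\Big(4\langle(\tau-I)v_t,z_t\rangle+|\zeta_t|^2\Big).$$
Set $q=p+a$. Then $(\tau-I)v_t$ equals $\xi_t^a$ for $t\equiv p$, and equals $\xi_t^{-a}$ for $t\equiv q$. Averaging over $p$ and using $|\zeta_t|\le2|v_t|$ proves the claim.

(ii) Each ordered pair of times lies in at most $m$ of the $P$ cyclic windows. So the left side is at most $\frac mP\sum_{t,t'}|\langle\xi_t^a,\xi_{t'}^a\rangle|$.

For each $t$, at most $3J$ times $t'$ satisfy $t'\equiv t$ or $t'\equiv t\pm a$. These pairs contribute at most $3J\sum_t|\xi^a_t|^2\le12JP\nu^2$ to the sum.

For every other pair, $\tau=\tau_{t,t+a}$ and $\tau'=\tau_{t',t'+a}$ swap disjoint positions, and so commute. Therefore
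$$|\langle\xi_t^a,\xi_{t'}^a\rangle|=\big|\langle(\tau'-I)v_t,\ (\tau-I)v_{t'}\rangle\big|\le\tfrac12|(\tau'-I)v_t|^2+\tfrac12|(\tau-I)v_{t'}|^2.$$
By symmetry and (15), these pairs contribute at most $\sum_{t'}\ell\,\Gamma_{t',t'+a}\le P\ell\,\Gamma$.

(iii) The periodic sequence $|\delta_t|$ can increase only at the $2J$ steps with $t\equiv p$ or $t\equiv q$, and then by at most $2|v_t|$. So
$$\max_t|\delta_t|\le\min_t|\delta_t|+2\sum_{t\equiv p\text{ or }q}|v_t| .$$
Squaring, and using (15) and Cauchy–Schwarz,
$$\max_t|\delta_t|^2\le\frac{2\Gamma_{p,q}}{\mu(n-2)}+16J\sum_{t\equiv p\text{ or }q}|v_t|^2.$$
Averaging over $p$ and $q$ completes the proof. $\blacksquare$
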